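# The Smallest Curved Exponential Family Containing a Bayesian Network with Hidden Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a sharp lower bound on the dimension of any curved exponential family (CEF) that contains a multinomial Bayesian network with hidden variables. The bound is the dimension of the nested Markov model, and it holds even when all hidden variables are binary. More precisely, if each hidden variable has at least $k$ states, then every constraint implied by the network, restricted to the nested model, vanishes to order at least $k$ at every product distribution. Consequently, the equality constraints of a network define a CEF if and only if they are exactly the nested constraints. We apply the bound to naive Bayes models and show that the P-structure with a ternary hidden variable is a CEF. For Gaussian networks the analogous lower bound is false, but we obtain a similar criterion for the equality constraints to define a CEF.

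## 1 Introduction

A Bayesian network with hidden variables defines a set of distributions over its observable variables, and this set need not be a smooth manifold. Geiger and Meek (1998) suggested a remedy for model selection. One replaces the model by the variety of its equality constraints, checks that this variety is a curved exponential family (CEF), and appeals to Haughton's (1988) justification of BIC. They carried this out for one network, the P-structure. In this paper we determine all multinomial and Gaussian networks for which the variety is a CEF. For multinomial networks we also determine how small a smooth supermodel can be when the variety is not one.

Earlier work supplies examples on both sides. Geiger, Heckerman, King, and Meek (2001) proved that particular networks, including naive Bayes models, are not CEFs. Evans and Richardson (2019) proved that the nested Markov model, defined by independence constraints and generalized Verma constraints, is always a CEF. The closest result to ours is due to Evans (2018), who showed that a network has the dimension of its nested model when the hidden state spaces are unrestricted. With fixed state spaces the dimension can be exponentially smaller and there are many further constraints. One might hope to use some of them to obtain a smaller CEF.

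We show that this is never possible. No CEF containing a multinomial network has smaller dimension than the nested model, whatever the graph and the numbers of states. The reason is that every further constraint is degenerate at the product distributions, to an order that grows with the number of hidden states. For naive Bayes models this reflects classical facts about secant varieties (see, e.g., Ådlandsvik, 1987). Our theorem allows any number of hidden variables, with arbitrary hidden and observable parents.

We then take up two questions raised by Geiger and Meek. We show that the naive Bayes model with $n$ binary features is not a CEF for any number of classes from $2$ to $2^{n-3}$, which is optimal up to a factor of four. We also show that the P-structure with a ternary hidden variable is a CEF.

Finally, we consider Gaussian networks. Drton, Foygel, and Sullivant (2011) characterized the path diagrams with an injective parameterization, and Shpitser, Evans, and Richardson (2018), who call these diagrams *arid*, used them as smooth supermodels. We show that the variety of a Gaussian network is a CEF exactly when it is the model of a specific arid diagram. The network may have any hidden structure and may imply inequality constraints.

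## 2 Networks with Hidden Variables

In this background section we define the two sets of distributions associated with a network, and the graph that summarizes its hidden structure.

### 2.1 Parametric and implicit models

A *network* is a directed acyclic graph with a set $O$ of $n$ observable vertices and a finite set of hidden vertices. In a *multinomial* network, variable $v$ has $r_v\ge2$ states and all conditional probabilities are positive. In a *Gaussian* network, $X_v=\sum_{w\to v}\lambda_{wv}X_w+\eta_v$, where the coefficients are real and the $\eta_v$ are independent normal variables with mean zero and positive variance.

The *model* $M$ is the set of resulting distributions on $O$. It lies in the open simplex $\Delta$ or in the cone of positive definite matrices. Each of these spaces is diffeomorphic to the natural parameter space, so a CEF is an embedded $C^\infty$ submanifold of it. The *implicit model* $\hat M$ consists of the points of this space that satisfy every polynomial equation valid on $M$.

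We use the following standard facts about polynomial images of open sets (see, e.g., Benedetti and Risler, 1990). The dimensions of $M$ and $\hat M$ both equal the maximal rank of the Jacobian of the parameterization, which is attained on a dense set. The smallest variety containing such an image is irreducible. Hence, if $M\subseteq M'$ are two such images of equal dimension, then $\hat M=\hat M'$.

### 2.2 Latent projections

For $C\subseteq O$, let $L(C)$ be the set of hidden vertices that have a directed path to $C$ on which only the last vertex is observable. The *latent projection* $G$ is a mixed graph on $O$. It has an edge $a\to b$ if the network has a directed path from $a$ to $b$ whose interior vertices are hidden. It has an edge $a\leftrightarrow b$ if $L(a)\cap L(b)\ne\emptyset$.

In a mixed graph, $\mathrm{pa}(C)$ is the set of vertices with a directed edge to a member of $C$, and $\mathrm{sib}(C)$ is the set of vertices with a bidirected edge to a member of $C$. Both may meet $C$. A set is *connected* if it is nonempty and the bidirected edges within it connect it.

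## 3 Multinomial Networks

In this section we recall the nested Markov model, prove the lower bound, and examine several examples.

### 3.1 The nested Markov model

A connected set is *intrinsic* if it can be obtained from $O$ by repeatedly deleting a vertex with no child in the current set, or passing to a connected component of the current set. The *head* of $S$ is $\mathrm{hd}(S)=S\setminus\mathrm{pa}(S)$.

Let $\mathcal N\subseteq\Delta$ be the nested Markov model of $G$ (Tian and Pearl, 2002; Richardson, Evans, Robins, and Shpitser, 2023). We need only the following properties.

**Theorem 1 (Evans, 2018; Evans and Richardson, 2019)** *The set $\mathcal N$ contains $M$. It is a polynomial image of an open set and is defined within $\Delta$ by polynomial equations. It is a CEF of dimension*
$$\nu=\sum_{S\text{ intrinsic}}\ \prod_{v\in \mathrm{hd}(S)}(r_v-1)\prod_{v\in\mathrm{pa}(S)}r_v .$$

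Fix a positive product distribution $u=\prod_{v\in O}u_v$, and note that $u\in M$. A *contrast* $\chi_v$ is a function of $x_v$ with mean zero under $u_v$. An *elementary vector* is a function
$$w(x)=u(x)\;\mathbf 1[x_{\mathrm{pa}(S)}=y]\;\prod_{v\in S}\chi_v(x_v),$$
where $S$ is connected, $y$ is a state of $\mathrm{pa}(S)$, and the $\chi_v$ are contrasts. The next lemma is a count of the parameterizing sets of Evans (2018).

**Lemma 1** *The elementary vectors span a space of dimension at least $\nu$.*

**Proof:** For $A\subseteq O$, let $W_A$ be the span of the functions $u\prod_{v\in A}\chi_v$. These spaces are linearly independent.

For fixed $S$, the factor of $w/u$ that involves $x_v$ spans the contrasts if $v\in\mathrm{hd}(S)$, and spans all functions of $x_v$ if $v\in\mathrm{pa}(S)$. So the elementary vectors of $S$ span the sum of the $W_A$ with
$$\mathrm{hd}(S)\subseteq A\subseteq S\cup\mathrm{pa}(S).\tag{1}$$
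For intrinsic $S$, the dimension of this sum is the term of $\nu$ indexed by $S$.

It remains to show that intrinsic sets $S,S'$ satisfying (1) with the same $A$ are equal. The last vertex of $A$ in a topological order lies in both. Follow the operations that reduce $O$ to $S$. We claim that none removes a vertex of $S'$.

Passing to a component retains $S'$, because $S'$ is connected and meets $S$. Suppose a deleted childless vertex were in $S'$. It would lie in $\mathrm{hd}(S')\subseteq S\cup\mathrm{pa}(S)$, although it is outside $S$ and has no child in $S$. Thus $S'\subseteq S$, and equality follows by symmetry. □

### 3.2 The lower bound

The main step shows that all elementary vectors can be detected using few hidden states. They need not be directions of curves in $M$, so we recover them from higher derivatives.

**Lemma 2** *Suppose every hidden variable has more than $m\ge1$ states. Let $g$ be a smooth function on a neighborhood of $u$ that vanishes on $M$, and suppose its derivatives of order less than $m$ vanish at $u$. Then $D^mg_u(w_1,\dots,w_m)=0$ for all elementary vectors $w_1,\dots,w_m$.*

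**Proof:** Let $w_j$ be given by $S_j$, $y^j$ and contrasts $\chi^j_v$, and put $V_j=S_j\cup L(S_j)$. In the network, the hidden parents of vertices in $V_j$ lie in $V_j$, and their observable parents lie in $\mathrm{pa}(S_j)$.

Number the states of each hidden variable from $0$. For $v\in V_j$, let $I_v^j$ be the indicator that all hidden parents of $v$ are in state $j$ and all its observable parents agree with $y^j$. Introduce a variable $t_{v,j}$ for each pair in $J=\{(v,j):v\in V_j\}$.

Given its parents, a hidden variable $v$ takes state $j$ with probability $t_{v,j}I_v^j$, for each $j$ with $v\in V_j$. The remaining probability goes to state $0$. An observable variable $v$ has conditional distribution
$$u_v(x_v)\Big(1+\sum_{j:\,v\in S_j}t_{v,j}\,I_v^j\,\chi_v^j(x_v)\Big).$$

Let $p_t$ be the resulting margin on $O$. It is polynomial in $t$, and $p_0=u$. For small $t\ge0$ all conditional distributions are valid, so $p_t$ lies in the closure of $M$ and $g(p_t)=0$. Hence every derivative of $t\mapsto g(p_t)$ vanishes at $0$.

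To compute $p_t(x)$, expand the product of the observable factors. Its terms are indexed by disjoint sets $U_j\subseteq S_j$, $1\le j\le m$. The hidden parents of $U_j$ can all be in state $j$ only if all of $L(U_j)$ is in state $j$. After summing over hidden states, a term is therefore zero unless the sets $L(U_j)$ are disjoint, in which case it equals
$$u(x)\prod_{j=1}^m\Big(\mathbf 1[x_{\mathrm{pa}(U_j)}=y^j_{\mathrm{pa}(U_j)}]\prod_{v\in U_j}\chi_v^j(x_v)\prod_{v\in U_j\cup L(U_j)}t_{v,j}\Big).\tag{2}$$

For $B\subseteq J$, let $c_B$ be the coefficient in $p_t$ of $\prod_{(v,j)\in B}t_{v,j}$. Differentiating $g(p_t)$ once in each variable gives, by the chain rule,
$$0=\sum_{\{B_1,\dots,B_l\}}D^lg_u(c_{B_1},\dots,c_{B_l}),$$
where the sum runs over the partitions of $J$.

Consider a partition in which every $c_{B_i}$ is nonzero. By (2), a block that contains $(a,j)$ with $a$ observable contains all of $L(a)\times\{j\}$. If $a\leftrightarrow b$ within $S_j$, then $L(a)$ meets $L(b)$, so $(a,j)$ and $(b,j)$ lie in one block. Since $S_j$ is connected, all of $V_j\times\{j\}$ lies in one block.

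Thus $l\le m$. The terms with $l<m$ vanish by hypothesis. The only term with $l=m$ has the blocks $V_j\times\{j\}$, whose coefficients are the $w_j$. □

**Theorem 2** *Suppose every hidden variable has at least $k\ge2$ states. Let $f$ be a smooth function, defined near a positive product distribution $u$, that vanishes on $M$. Then all derivatives of order less than $k$ of the restriction $f|_{\mathcal N}$ vanish at $u$.*

**Proof:** Let $T$ be the tangent space of $\mathcal N$ at $u$. Lemma 2 with $m=1$, applied to the functions that vanish on $\mathcal N$, shows that the elementary vectors lie in $T$. By Lemma 1 and Theorem 1 they span $T$.

Choose a linear complement $T'$ of $T$. Near $u$, let $\rho(p)$ be the nearby point of $\mathcal N$ in $p+T'$, and put $g=f\circ\rho$. This function is smooth, agrees with $f$ on $\mathcal N$, and is constant along $T'$. Its derivatives at $u$ are therefore determined by their values on elementary vectors. Apply Lemma 2 successively for $m=1,\dots,k-1$. □

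The order $k$ cannot be improved. Take a $k$-state hidden parent of two observable variables with $k+1$ states each. Then $\mathcal N=\Delta$, and $\det(p_{ij})$ vanishes on $M$. This determinant is $p_{00}$ times the determinant of a $k\times k$ Schur complement, whose entries are independent local coordinates that vanish at $u$. So it vanishes to order exactly $k$. The case $k=2$ is the constraint found by Geiger and Meek.

**Theorem 3** *For every multinomial network, the least dimension of a CEF containing $M$ is $\nu$. Moreover, the following are equivalent:*

*(a) $M$ is contained in a CEF of dimension $\dim M$;*

*(b) $\hat M$ is a CEF;*

*(c) $\dim M=\nu$;*

*(d) $\hat M=\mathcal N$.*

*In particular, $M$ itself is a CEF if and only if it is an open subset of $\mathcal N$.*

**Proof:** Let $N\supseteq M$ be a CEF. Theorem 2 with $k=2$, applied to local defining functions of $N$, gives $T_uN\supseteq T_u\mathcal N$. So $\dim N\ge\nu$, and $\mathcal N$ attains this bound. Thus (a) implies (c). Irreducibility and Theorem 1 show that (c) implies (d), and clearly (d) implies (b) and (b) implies (a). For the last claim, a submanifold of $\mathcal N$ of dimension $\nu$ is open in $\mathcal N$. □

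### 3.3 Examples

#### 3.3.1 Sparse networks

The proofs above show that $W_S\subseteq T_u\mathcal N$ for every connected set $S$. If $O$ is connected, the paths in a spanning tree supply $n(n+1)/2$ connected sets. Hence, when such a network has fewer than $n(n+1)/2$ parameters, neither $M$ nor $\hat M$ is a CEF. This covers all sufficiently large networks with connected $O$, bounded in-degree, bounded state spaces, and linearly many hidden variables.

If every two observable variables are joined by a bidirected edge, then $\nu=\dim\Delta$. Every CEF containing $M$ is then open in $\Delta$.

#### 3.3.2 Naive Bayes models

**Proposition 1** *The naive Bayes model with $n\ge4$ binary features and $k$ classes is not a CEF for $2\le k\le2^{n-3}$. It is a CEF for $k\ge2^{n-1}$.*

**Proof:** For the first claim it suffices, by Theorem 3, to show that $M$ is not open in $\Delta$.

Let $q_0$ be uniform on $k$ strings of even parity in $\{0,1\}^{n-2}$. A product distribution supported on even strings is a point mass. So in any representation of $q_0$ as a mixture of $k$ products, the components are these $k$ point masses. By compactness, for $q$ near $q_0$, every representation of $q$ as a mixture of $k$ products has linearly independent components. Choose such a $q$ that has a representation with positive parameters.

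Let $r$ be a positive distribution on the last two features. If $r$ is a product, then $q\otimes r\in M$. Conversely, suppose $q\otimes r=\sum_i\pi_i\,a_i\otimes b_i$ with positive weights and product distributions $a_i,b_i$. Then $q=\sum_i\pi_ia_i$, and linear independence gives $b_i=r$. Hence $q\otimes r\in M$ only if $r$ is a product, and $M$ is not open.

For the second claim, conditioning on $n-1$ features writes any positive distribution as a mixture of $2^{n-1}$ products. Every $p\in\Delta$ arises from another member of $\Delta$ by flipping each feature independently with a small probability, and this makes all the components positive. Classes can be split, so $M=\Delta$ for all $k\ge2^{n-1}$. □

#### 3.3.3 The P-structure

The P-structure has edges $A\to B\to C\to D$ and $B\leftarrow H\to D$, where $H$ is hidden and the other variables are binary. Geiger and Meek left open whether it is a CEF when $H$ is ternary.

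**Proposition 2** *If $H$ is binary, neither $M$ nor $\hat M$ is a CEF. If $H$ is ternary, $M$ is a CEF.*

**Proof:** Let $\pi$ be the distribution of $H$. Let $U$ and $V$ have columns
$$\big(1,\,P(B{=}0\mid A{=}0,h),\,P(B{=}0\mid A{=}1,h)\big)^T,\qquad\big(1,\,P(D{=}0\mid C{=}0,h),\,P(D{=}0\mid C{=}1,h)\big)^T,$$
and put $Z=U\,\mathrm{diag}(\pi)V^T$. The eight entries of $Z$ other than $Z_{00}=1$, together with the three parameters of $P(A)$ and $P(C\mid B)$, are coordinates on $\mathcal N$ (Evans and Richardson, 2019, Example 1.1). For binary $H$ we have $\det Z=0$, so $\dim M<\nu$ and Theorem 3 applies.

Let $H$ be ternary. If $U$ is invertible, every nearby $Z'$ with $Z'_{00}=1$ is attained by solving $\mathrm{diag}(\pi')V'^T=U^{-1}Z'$. The case of invertible $V$ is symmetric. It therefore suffices to represent each attainable $Z$ with one invertible factor. This is automatic when $Z$ has rank three.

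If $Z$ has rank one, take all columns of $V$ equal to the first row of $Z$. Take the columns of $U$ to be linearly independent, close to the first column of $Z$, and with that column as their mean.

In the remaining case $Z$, $U$ and $V$ all have rank two. Choose $y\ne0$ with $V\mathrm{diag}(\pi)y=0$. Since $U$ and $Z$ have the same left kernel, $y^T$ is not in the row space of $U$. Choose $e$ outside the column space of $U$ with first entry zero. For small $\delta\neq0$, the matrix $U+\delta ey^T$ is admissible and invertible, and it gives the same $Z$. Thus $M$ is open in $\mathcal N$. □

## 4 Gaussian Networks

In this section we show that the equivalences of Theorem 3 have a Gaussian counterpart, whereas its lower bound does not.

### 4.1 Arid completions

The *path model* $\mathcal M(G)$ of an acyclic mixed graph consists of the covariance matrices of the systems
$$X_b=\sum_{a\to b}\Lambda_{ab}X_a+\varepsilon_b,$$
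where the errors have a positive definite covariance matrix $\Omega$ whose off-diagonal entries are supported on the bidirected edges. If $G$ is the latent projection of a network, eliminating the hidden variables gives a polynomial map from the network parameters to $(\Lambda,\Omega)$. Hence $M\subseteq\mathcal M(G)$.

A set $C$ is *rooted at* $b\in C$ if it is connected and each of its vertices has a directed path to $b$ within $C$. These sets correspond to the C-trees of Shpitser and Pearl (2006). Their union is the *closure* $\langle b\rangle$, which is again rooted at $b$. Note that $c\in\langle b\rangle$ implies $\langle c\rangle\subseteq\langle b\rangle$. A graph is *arid* if every closure is a singleton.

The *completion* $G^*$ has an edge $a\to b$ when $a\in\mathrm{pa}\langle b\rangle$. It has an edge $a\leftrightarrow b$ when $\langle a\rangle\cup\langle b\rangle$ is connected and $G^*$ has no directed edge between $a$ and $b$. This is a non-maximal variant of the arid projection of Shpitser et al. (2018). We write $\mathcal A=\mathcal M(G^*)$, and we let $\alpha$ be $n$ plus the number of edges of $G^*$.

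**Lemma 3** *(i) The graph $G^*$ is arid. (ii) Adding to $G$ an edge $a\to b$ with $a\in\mathrm{pa}\langle b\rangle$, or an edge $a\leftrightarrow b$ with $\langle a\rangle\cup\langle b\rangle$ connected, changes neither the closures nor the completion. (iii) $\mathcal M(G)\subseteq\mathcal A$.*

**Proof:** If $C$ is rooted at $v$ in $G^*$ or in the enlarged graph, then $\bigcup_{c\in C}\langle c\rangle$ is rooted at $v$ in $G$, so $C\subseteq\langle v\rangle$. In $G^*$ no bidirected edge joins $v$ to another vertex of $\langle v\rangle$, which proves (i). In (ii) we conclude that the closures are unchanged. So is the completion, because a closure contains the closure of each of its members.

For (iii), let $\varepsilon_b^*$ be the residual from regressing $\varepsilon_b$ on the errors of $\langle b\rangle\setminus b$. Then $X_b-\varepsilon^*_b$ is a linear function of $X_{\mathrm{pa}\langle b\rangle}$. If $\langle a\rangle\cup\langle b\rangle$ is not connected, $\varepsilon_a^*$ and $\varepsilon_b^*$ are uncorrelated. If it is connected and $a\in\mathrm{pa}\langle b\rangle$, then $\langle a\rangle\subseteq\langle b\rangle\setminus b$, and again they are uncorrelated. □

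The next lemma follows from the stepwise inversion of Drton et al. (2011), which we repeat in order to obtain the last assertion.

**Lemma 4** *The parameterization of an arid graph has a rational left inverse that is regular on the path model. In particular $\mathcal A$ is a CEF of dimension $\alpha$. Moreover, $\hat{\mathcal A}=\mathcal A$.*

**Proof:** Proceed in topological order. Suppose the margin on the vertices before $b$ lies in its path model and its errors have been recovered. The coefficient vector $y$ of $b$, supported on $\mathrm{pa}(b)$, must solve $\mathrm{cov}(X_b-y\cdot X,\varepsilon_j)=0$ for all earlier $j\notin\mathrm{sib}(b)$.

Suppose $y\ne0$ solves the homogeneous system. Write $y\cdot X=\sum z_j\varepsilon_j$, and let $Z$ be the support of $z$. Each vertex of $Z$ has a child in $Z\cup b$, because $y_j=z_j-\sum_v\Lambda_{jv}z_v$. Each connected component of $Z$ meets $\mathrm{sib}(b)$, for otherwise its part of the sum would be uncorrelated with $y\cdot X$, and hence with itself. So $Z\cup b$ is rooted at $b$, contrary to aridity.

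The system thus has full column rank, and its normal equations give $y$ as a regular rational function of $\Sigma$. The functions $\mathrm{cov}(X_b-y\cdot X,\varepsilon_j)$ vanish on the model, hence at all points of its variety where they are regular. The same induction therefore shows that every positive definite point of the variety is in the model. □

### 4.2 The classification

**Theorem 4** *For every Gaussian network the following are equivalent: (a) $M$ is contained in a CEF of dimension $\dim M$; (b) $\hat M$ is a CEF; (c) $\dim M=\alpha$; (d) $\hat M=\mathcal A$.*

In contrast to $\nu$, the number $\alpha$ is not a lower bound for all CEFs containing $M$. Consider the network with edges $1\to3$, $2\to3$, $3\to4$, $4\to5$, $4\to6$, and a hidden common parent for each of the pairs $14,24,15,35,26,36$. The closures of $1,\dots,4$ are singletons, and those of $5$ and $6$ contain $\{1,\dots,4\}$. So in $\mathcal A$ the covariances involving $5$ or $6$ are free.

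With $g_j=\mathrm{cov}(X_4,\varepsilon_j)$, the function
$$F=\big[g_4\,\mathrm{cov}(X_5,\varepsilon_2)-g_2\,\mathrm{cov}(X_5,\varepsilon_4)\big]+\big[g_4\,\mathrm{cov}(X_6,\varepsilon_1)-g_1\,\mathrm{cov}(X_6,\varepsilon_4)\big]$$
is smooth on $\mathcal A$, and both brackets vanish on $M$. The numbers $g_1,g_2,g_4$ never vanish together, because $Y=X_4-\Lambda_{34}\varepsilon_3$ is a combination of $\varepsilon_1,\varepsilon_2,\varepsilon_4$ with $\mathrm{cov}(X_4,Y)=\mathrm{var}(Y)>0$. Hence $dF\ne0$ throughout $\mathcal A$, and $F=0$ defines a CEF of dimension $\alpha-1$ containing $M$.

As in Theorem 3, only the implication from (a) to (c) needs proof. For the rest of this section, $N\supseteq M$ is a CEF with $\dim N=\dim M$, and $T_\Sigma$ is its tangent space at $\Sigma$.

### 4.3 The tangent space at the identity

Changing the signs of observable variables preserves $M$. These changes also respect the spaces $T_\Sigma$ for $\Sigma\in M$. This is clear at parameters of maximal rank, where $T_\Sigma$ is the image of the Jacobian, and it follows elsewhere by continuity.

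Distinct off-diagonal entries transform by distinct characters of the group of sign changes. Thus $T_I$ is a coordinate subspace, consisting of the diagonal and a set $\Gamma$ of pairs, and $\dim M=n+|\Gamma|$. We must show that $\Gamma$ contains every pair adjacent in $G^*$.

The following construction adapts the non-identifiable points of Drton et al. (2011) to an arbitrary hidden structure. The *total effect* of $v$ on $b$ is the coefficient of $\eta_v$ in $X_b$.

**Lemma 5** *Let $C=\langle b\rangle$, $W=C\setminus b$ and $K=L(C)$. There are network parameters, with unit noise variances on $O$ and nonzero coefficients only within $C\cup K$, such that $X_b$ is independent of $X_W$, every vertex of $C\cup K$ has a nonzero total effect on $b$, and $\mathrm{cov}(X_h,X_b)\ne0$ for every $h\in K$.*

**Proof:** Give coefficient $1$ to every edge from $K$ into $C\cup K$, and noise variance $\tau$ to the hidden vertices. For $h\in K$, let $B_{vh}$ count the paths from $h$ to $v$ along these edges, with $B_{hh}=1$. The errors of $C$ have covariance matrix $\Omega=I+\tau B_CB_C^T$, where $B_C=(B_{ch})_{c\in C,h\in K}$.

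Let $(z_c)_{c\in C}$ be column $b$ of $\Omega^{-1}$. In the geometric series for $\Omega^{-1}$, the leading term of $z_c$ is a positive multiple of $(-\tau)^{\delta}$, where $\delta$ is the bidirected distance from $c$ to $b$ within $C$. Leading terms of equal order have equal signs. So any fixed nontrivial nonnegative combination of the $z_c$ is nonzero for small $\tau$. Choose $\tau$ so that all the numbers
$$z_c,\qquad z_h:=\sum_{c\in C}B_{ch}z_c,\qquad\sum_{h'\in K}B_{hh'}z_{h'}\qquad(c\in C,\ h\in K)$$
are nonzero.

Each $c\in W$ has a network edge $c\to v$ with $v\in C\cup K$. Choose one, give it coefficient $z_c/z_v$, and set all remaining coefficients to zero. Then $z_v=\sum_w\lambda_{vw}z_w$ for all $v\in W\cup K$, so the total effect of $v$ on $b$ is $z_v/z_b$.

Hence $X_b=\sum_{c\in C}z_c\varepsilon_c/z_b$. It is uncorrelated with the errors of $W$ by the choice of $z$, and therefore with $X_W$. Finally, $X_h$ is a linear function of $X_W$ plus $\sum_{h'}B_{hh'}\eta_{h'}$, so $\mathrm{cov}(X_h,X_b)=\tau\sum_{h'}B_{hh'}z_{h'}/z_b\neq0$. □

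Let $\Sigma_b$ be the covariance matrix given by Lemma 5. It is block diagonal, the blocks being $W$ and the remaining singletons.

**Lemma 6** *(i) Let $P,P'$ be distinct blocks. If every $P\times P'$ matrix occurs as a submatrix of a member of $T_{\Sigma_b}$, then all pairs in $P\times P'$ belong to $\Gamma$. (ii) If $a\ne b$ and $a\in\mathrm{pa}\langle b\rangle\cup\mathrm{sib}\langle b\rangle$, then $ab\in\Gamma$.*

**Proof:** (i) We can set the coefficients of the edges into $b$ to zero and adjust its noise variance without changing $\Sigma_b$. Moving the other coefficients to $0$ and the variances to $1$ then joins $\Sigma_b$ to $I$ by block diagonal matrices in $M$.

Along this path, $T_\Sigma$ is invariant under sign changes of whole blocks. It is thus invariant under the projection onto the $(P,P')$ entries, which is a linear combination of these sign changes. The rank of this projection on $T_\Sigma$ equals its trace, so it is continuous and hence constant. Evaluating it at $I$ proves (i).

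(ii) For $c\in W$, differentiate $\Sigma$ at $\Sigma_b$ with respect to the noise variance of $c$. The $(W,b)$ part of the derivative is the vector of total effects of $c$ on $W$, multiplied by its nonzero total effect on $b$. These vectors form a triangular basis, so (i) settles the case $a\in W$.

Now let $a\notin C$. By (i) it suffices to find a curve in $M$ through $\Sigma_b$ along which $\sigma_{ab}$ has nonzero derivative. If $a\in\mathrm{pa}(C)$, vary the coefficient of an edge $a\to v$ with $v\in C\cup K$. The derivative is the total effect of $v$ on $b$.

If $a\in\mathrm{sib}(C)$, take a directed path from some $h\in K$ to $a$ whose interior vertices are hidden and outside $K$. Give its last edge coefficient $t$ and its other edges coefficient $1$. At $t=0$ the covariance matrix is still $\Sigma_b$, and the derivative of $\sigma_{ab}$ is $\mathrm{cov}(X_h,X_b)\ne0$. □

### 4.4 The remaining pairs

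For the remaining pairs we use tangent vectors that come from a larger model of the same dimension. This is justified by a standard fact about formal relations (compare Gabrielov, 1973), whose proof we include.

**Lemma 7** *Let $\phi'$ and $\psi$ be polynomial maps such that the images of $\phi'$ and $\phi=\phi'\circ\psi$ have the same dimension $d$. If $f$ is smooth and $f\circ\phi$ vanishes near $\theta$, then all derivatives of $f\circ\phi'$ vanish at $\psi(\theta)$.*

**Proof:** Move the three base points to the origin. In the ring $R$ of formal power series on the target, let $P'\subseteq P$ be the kernels of substitution of $\phi'$ and of $\phi$. The ideal $P'$ is prime, and the Taylor series $\tilde f$ lies in $P$.

By Noether normalization there are linear coordinates $(y_1,\dots,y_d,z_1,z_2,\dots)$ such that, on the image of $\phi'$, each $z_j$ satisfies a monic equation over $\mathbb R[y]$. Then $y\circ\phi$ has maximal rank $d$, and by Weierstrass division $R/P'$ is a finite $\mathbb R[[y]]$-module.

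Suppose $\tilde f\notin P'$. A monic equation of least degree for $\tilde f$ in the domain $R/P'$ has a nonzero constant term $c\in\mathbb R[[y]]$, and $c\in P$. Differentiating $c(y\circ\phi)=0$ and using the rank condition shows that all partial derivatives of $c$ lie in $P$. Repeating this puts a series with nonzero constant term in $P$, which is impossible. □

**Proof of Theorem 4:** Suppose some pair $ab$ adjacent in $G^*$ is not in $\Gamma$. Choose it so that $Q=\langle a\rangle\cup\langle b\rangle$ is as small as possible. By Lemma 6, neither $a$ nor $b$ has a child in $Q$, so $a\leftrightarrow b$ in $G^*$ and $Q$ is connected. The same lemma gives
$$a\notin\mathrm{sib}\langle b\rangle,\qquad b\notin\mathrm{sib}\langle a\rangle.\tag{3}$$
For any other pair in $Q$, the union of the closures lies in $Q$ and omits $a$ or $b$. By minimality, $\Gamma$ contains all other adjacent pairs of the induced graph $G^*[Q]$.

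*Step 1: restriction to $Q$.* Delete the observable vertices outside $Q$, and let $M_Q$ be the resulting model. Its latent projection is $G_0=G[Q]$, which has the same closures as $G$ and has completion $G^*[Q]$. Let $\mathcal A_Q$ be the path model of this completion and $\alpha_Q$ its dimension.

Restricting the parameters of $G^*$ to $Q$ defines a map $\rho:\mathcal A\to\mathcal A_Q$, which by Lemma 4 extends smoothly to a neighborhood of $\mathcal A$. For $v\in Q$, the residual $\varepsilon_v^*$ of Lemma 3 involves only errors of $Q$, so $\rho(M)\subseteq M_Q$. At $I$, the derivative of $\rho$ preserves the coordinate directions of the diagonal of $Q$ and of the adjacent pairs of $G^*[Q]$. Hence $\rho|_N$ has rank at least $\alpha_Q-1$ at $I$ and at all nearby points. These include images of parameters of maximal rank, so
$$\dim M_Q\ge\alpha_Q-1.\tag{4}$$

*Step 2: a chain of graphs.* A *bow* is a pair of edges $c\to v$, $c\leftrightarrow v$. Given a bow, we may add $j\to v$ if $j\to c$, and we may add $j\leftrightarrow v$ if $j\leftrightarrow c$ and $j\ne v$. Add such edges one at a time, for as long as possible, to obtain $G_0\subset G_1\subset\dots\subset G_l$. By Lemma 3, these graphs have the same closures and completion, and $M_Q\subseteq\mathcal M(G_i)\subseteq\mathcal A_Q$.

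We claim that (3) fails in $G_l$. In topological order, replace each $\varepsilon_v$ by its residual on the errors $\varepsilon_c$ for which $c\to v$ is part of a bow. Since no more edges can be added, the result is again a representation in $G_l$, and its $\Omega$ vanishes on all bows. So $\dim\mathcal M(G_l)$ is at most $|Q|$ plus the number of adjacent pairs of $G_l$. All these pairs are adjacent in the completion.

As $Q$ is connected, some $e\in\langle b\rangle\setminus\langle a\rangle$ belongs to $\mathrm{sib}\langle a\rangle$. The pair $ae$ is adjacent in the completion. Suppose (3) held in $G_l$. Then $e\ne b$, and neither $ab$ nor $ae$ would be adjacent in $G_l$: bidirected edges are excluded by (3), the vertices $a$ and $b$ have no children, and $e\to a$ would put $e$ in $\langle a\rangle$. This gives $\dim\mathcal M(G_l)\le\alpha_Q-2$, contrary to (4).

*Step 3: if (3) holds in $G_i$, then $\dim\mathcal M(G_i)\le\alpha_Q-1$.* Let $\Sigma,\Sigma'\in\mathcal M(G_i)$ agree outside the entry $ab$. Regard their errors $\varepsilon_v,\varepsilon'_v$ as linear forms in $X$. They have the same residual forms $\varepsilon^*_v$, by Lemma 4 applied to the margins on $Q\setminus a$ and $Q\setminus b$. By triangularity, the forms $\varepsilon_c$, the forms $\varepsilon'_c$ and the forms $\varepsilon_c^*$, for $c\in\langle v\rangle\setminus v$, all span the same space $F_v$. It follows that $\varepsilon_v-\varepsilon_v'\in F_v$.

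By (3), $\varepsilon_b$ is uncorrelated with $\varepsilon_a$ and $F_a$ under $\Sigma$. Likewise $\varepsilon_a'$ is uncorrelated with $\varepsilon_b'$ and $F_b$ under $\Sigma'$. So $\mathrm{cov}(\varepsilon'_a,\varepsilon_b)=0$ under both matrices, and subtracting gives $\sigma_{ab}=\sigma'_{ab}$.

Deleting the entry $ab$ is therefore injective on $\mathcal M(G_i)$. It maps $\mathcal A_Q$ onto a set of dimension at most $\alpha_Q-1$, because the parameter of $a\leftrightarrow b$ affects only $\sigma_{ab}$. This proves the bound.

*Step 4: the contradiction.* Let $G'$ be the last graph of the chain in which (3) holds. By (4) and Step 3, $\dim\mathcal M(G')=\dim M_Q$. Up to interchanging $a$ and $b$, the next edge added is $a\leftrightarrow e$ for some $e\in\langle b\rangle$. It cannot come from a bow $c\to e$ with $a\leftrightarrow c$, since then $c\in\langle b\rangle$, contrary to (3). So $G'$ has edges $c\to a$, $c\leftrightarrow a$ and $c\leftrightarrow e$, and $c\notin\langle b\rangle$ by (3).

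Start from the parameters $(\Lambda,\Omega)$ on $Q$ given by Lemma 5 for $b$, at which $a$ and $c$ are isolated. Set
$$\Lambda_{ca}=s,\qquad\Omega_{ca}=-s,\qquad\Omega_{aa}=1+s^2,\qquad\Omega_{ce}=t.$$
For small $s,t$ these are parameters of $G'$. The variables $X_a$ and $X_c$ remain uncorrelated with unit variance. For $v\in\langle b\rangle$ we get $\sigma_{cv}=t\gamma_v$ and $\sigma_{av}=st\gamma_v$, where $\gamma_v$ is the total effect of $e$ on $v$. Extended by the identity outside $Q$, the covariance matrix thus has the form $\Sigma_b+tE+stE'$ with $E'_{ab}=\gamma_b\neq0$.

Let $f$ be a smooth function near $\Sigma_b$ that vanishes on $N$. It vanishes on $M_Q\oplus I\subseteq M$, so Lemma 7 gives
$$0=\partial_s\partial_t\,f(\Sigma_b+tE+stE')\big|_{s=t=0}=df_{\Sigma_b}(E').$$
Hence $E'\in T_{\Sigma_b}$, and Lemma 6(i) gives $ab\in\Gamma$, a contradiction. □

## 5 Consequences for Model Selection

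We close by relating these results to the use of constraints in model selection, and by stating what they leave open.

Theorems 3 and 4 decide whether the implicit model is a CEF without performing implicitization. One compares the maximal rank of the Jacobian with a number computed from the graph and, in the multinomial case, the observable state spaces. If they agree, the implicit model is the nested model or the arid completion, and it already has an identifiable parameterization.

For a multinomial network, every smooth supermodel has a BIC penalty of at least $\nu/2$ times the logarithm of the sample size. The naive Bayes model with two classes and $n$ binary features has $2n+1$ parameters, yet every CEF containing it has $2^n-1$.

Theorem 2 also limits the direct use of constraints. Suppose $\dim M<\nu$ and all hidden variables have at least $k$ states. The tangent cone of $M$ at $u$ is closed and has dimension at most $\dim M$, so some smooth curve $p_\delta$ in $\mathcal N$ leaves $u$ in a direction outside it. The distance from $p_\delta$ to $M$ is then of order $\delta$, while $f(p_\delta)=O(\delta^k)$ for every smooth constraint $f$. No rewriting of the constraints removes this loss of sensitivity.

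These results concern smoothness at all points of a model, and they do not preclude regular asymptotics at generic distributions. We have also used the $C^\infty$ definition of a CEF, as Geiger and Meek do, and we do not know whether the lower bound holds for $C^1$ supermodels. Finally, Proposition 1 shows that the condition $\dim M=\nu$ is not the only obstacle we can exhibit for $M$ itself: its proof rests on a failure of openness. Determining exactly which networks are open in their nested models is left open here.
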